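# A parity law for goodness-of-fit tests based on centered subgraph counts in Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every connected graph $H$ on at least three vertices yields a two-sided goodness-of-fit test for the Erdős–Rényi model through its centered subgraph count. We ask which of these tests detect every alternative. For graphons with values in $(0,1)$, the test is consistent against all non-constant graphons if and only if $H$ has a vertex of even degree. We also determine exactly the graphons under which the statistic stays bounded. They depend on $H$ only through its set of degrees. In particular, the triangle test has no blind spot, although its expectation can vanish. For heterogeneous Erdős–Rényi models, dense or sparse, we prove consistency uniformly over alternatives at relative cut distance $\Delta$ from the null model. The condition is sharp for all cliques of odd order, and for the triangle it reads $np^2\Delta^4\to\infty$.

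## 1 Introduction

Before a network is described by a complex model, it is natural to check whether the Erdős–Rényi model already fits. Brune, Flossdorf and Jentsch (2023) provide a large class of tests for this purpose. Its building blocks are centered subgraph counts with estimated connection probability, which give one test for each connected graph $H$. They compare triangles and two-stars through their expectations in a two-block model. A user who does not know the alternative faces a different question: *for which $H$ does the test detect every alternative?*

The existing tests with this property rest on the four-cycle and the quasirandomness theorem of Chung, Graham and Wilson (1989); see Fang and Röllin (2015), Chatterjee, Dan and Bhattacharya (2024) and Grübel (2026). Kaur and Röllin (2021) also relate the choice of centered counts to forcibility. Power results for triangle statistics require a sufficiently large expectation (Bubeck et al., 2016; Gao and Lafferty, 2017), and Jin, Ke and Luo (2021) point out that this signal can cancel. Bangachev and Bresler (2025) compare signed counts of general graphs, again through their expectations. They note that the expectation vanishes in the symmetric two-block model as soon as one degree is odd.

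Closest to our approach are the studies of degenerate fluctuations of raw counts by Hladký, Pelekis and Šileikis (2021) and Bhattacharya, Chatterjee and Janson (2023). They show that the second-order limit is non-degenerate for cliques, two-stars and four-cycles. Grübel (2026) remarks that power may tend to one even when the limiting densities agree with the null model.

We answer the question for every connected $H$. A two-sided test also rejects when the statistic fluctuates on a larger scale than under the null, and we show that one vertex of even degree forces this. Thus one odd degree can remove the expectation, but a blind spot requires all degrees to be odd. To our knowledge, neither this classification nor the uniform detection boundary below was known.

Section 2 introduces the setting. Section 3 treats graphon alternatives, and Section 4 treats heterogeneous Erdős–Rényi alternatives. Section 5 concludes. The proofs are in the Appendix.

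## 2 Random Graphs and Centered Subgraph Counts

### 2.1 Settings

We observe a simple graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $A$ and edge density $\hat p=\binom n2^{-1}\sum_{i<j}A_{ij}$. Under the null hypothesis it follows the Erdős–Rényi model $\mathcal G(n,p)$ with unknown $p$.

**Definition 1 [Heterogeneous Erdős–Rényi (HER) graph].** The $A_{ij}$, $i<j$, are independent Bernoulli variables with parameters $p_{ij}$. The *mean connectivity* is $p=\binom n2^{-1}\sum_{i<j}p_{ij}$.

**Definition 2 [Graphon model].** Let $W:[0,1]^2\to(0,1)$ be symmetric and measurable. Put $A_{ij}=\mathbf 1\{Y_{ij}\le W(X_i,X_j)\}$, where all $X_i$ and $Y_{ij}$, $i<j$, are independent and uniform on $[0,1]$. In this model we write $p=\iint W$.

All graphons in this paper take values in the open interval $(0,1)$.

### 2.2 The test

Throughout, $H$ is a fixed connected graph with $k\ge3$ vertices and $m$ edges. A vertex is *even* or *odd* according to its degree, and a *leaf* is a vertex of degree one. For a graph $J$ on $V(H)$ and a symmetric matrix $B$, let

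$$I_J(B)=\sum_{\phi}\prod_{uv\in E(J)}B_{\phi(u)\phi(v)},$$

where $\phi$ runs over the injections $V(H)\to[n]$. The centered subgraph count and its standardization are

$$\hat S_n=I_H(A-\hat p),\qquad Z_n=\frac{\hat S_n}{\sqrt{|\mathrm{aut}(H)|\,(n)_k\,(\hat p(1-\hat p))^m}},$$

with $Z_n=0$ if $\hat p\in\{0,1\}$. The *$H$-test* of Brune et al. (2023) rejects if $|Z_n|>z_{1-\alpha/2}$, where $\alpha\in(0,1)$ is fixed.

Let $H-R$ be $H$ with the edges in $R$ deleted and all vertices kept. Then

$$\hat S_n=\sum_{R\subseteq E(H)}(p-\hat p)^{|R|}\,I_{H-R}(A-p).\tag{1}$$

Write $n(J)$ and $m(J)$ for the numbers of vertices and edges of $J$, and set

$$\Phi=\min\{n^{n(J)}p^{m(J)}:J\subseteq H,\ m(J)\ge1\}.$$

Under $\mathcal G(n,p)$ with $\Phi\to\infty$ and $p$ bounded away from one,

$$Z_n\xrightarrow{d}\mathcal N(0,1).\tag{2}$$

For the term $R=\emptyset$ in (1), this is Theorem 6.43 of Janson, Łuczak and Ruciński (2000). For $R\ne\emptyset$, the graph $H-R$ has $i<2|R|$ isolated vertices and $\mathbb E I_{H-R}(A-p)^2=O(n^{k+i}p^{m-|R|})$. These terms are negligible because $\hat p-p=O_P(\sqrt p/n)$.

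## 3 Consistency against Graphon Alternatives

### 3.1 An example: triangles without signal

**Example 1 [Four-block model].** Give the vertices independent uniform labels $(\sigma_i,\tau_i)\in\{-1,1\}^2$ and let

$$p_{ij}=p\,\bigl(1+\varepsilon\,\sigma_i\sigma_j\mathbf 1\{\tau_i\ne\tau_j\}\bigr).\tag{3}$$

Any three vertices induce a graph with distribution exactly $\mathcal G(3,p)$. In particular, the triangle count $I_{C_3}(A-p)$ has expectation zero. Given the labels, however, its linear part is

$$6\sum_{i<j}(A_{ij}-p_{ij})\sum_{l\ne i,j}(p_{il}-p)(p_{jl}-p).$$

The inner sum is about $\pm np^2\varepsilon^2/2$ whenever $\tau_i=\tau_j$. The variance of the linear part therefore exceeds the null variance by a factor of order $np^2\varepsilon^4$. The inner sum does not cancel because the deleted vertex $l$ has even degree.

### 3.2 General result

For a graphon $W$, put $U=W-p$ and

$$M_j(x_1,\dots,x_j)=\int U(x_1,y)\cdots U(x_j,y)\,dy.$$

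Thus $M_1=0$ means that $W$ has constant degree function. The quantity $\|M_j\|_2^2$ is the signed density of $K_{2,j}$, which Bangachev and Bresler (2025) use to bound expectations from above. Here it bounds fluctuations from below.

**Theorem 1.** *Let $W$ be a graphon and $\mathcal D=\{1\}\cup\{\deg v:v\in V(H)\}$.*

*(a) If $M_j=0$ a.e. for all $j\in\mathcal D$, then $Z_n=O_P(1)$.*

*(b) Otherwise, $\mathbb P(|Z_n|\ge a_n\sqrt n)\to1$ for every sequence $a_n\to0$.*

For even $j$, the function $M_j$ vanishes only if $W$ is constant. This leads to the answer to our question.

**Corollary 1 [Parity law].** *The $H$-test is consistent against every non-constant graphon if and only if $H$ has an even vertex. If all vertices are odd, there are non-constant block models against which the asymptotic power is arbitrarily close to $\alpha$.*

All cycles, all paths and all graphs with an odd number of vertices thus detect every graphon. The three-star, $K_4$ and $K_{3,3}$ do not.

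**Example 2 [Planted partitions].** Take $q$ blocks of equal probability, with $U=\varepsilon(q-1)$ inside blocks and $U=-\varepsilon$ between them, where $\varepsilon\neq0$. For arguments in one block,

$$M_j=\varepsilon^j\{(q-1)^j+(-1)^j(q-1)\}/q.$$

If $q\ge3$, this is nonzero for all $j\ge2$, so every $H$-test is consistent. This includes all trees, for which $\mathbb EI_H(A-p)=0$. If $q=2$, then $Z_n$ is bounded in probability exactly when all vertices of $H$ are odd.

## 4 Power Analysis for HER Alternatives

### 4.1 Uniform consistency

We now allow arbitrary matrices $(p_{ij})$ depending on $n$. For a fixed $L\geq4$, we assume

$$p/L\le p_{ij}\le\min\{Lp,\,1-1/L\}\quad\text{for all }i\ne j.\tag{4}$$

Heterogeneity is measured by the relative cut distance

$$\Delta=\frac1{n^2p}\max_{S,T\subseteq[n]}\Bigl|\sum_{i\in S,\,j\in T,\,i\ne j}(p_{ij}-p)\Bigr|.$$

**Theorem 2.** *Suppose that $H$ has a vertex of even degree $d$ that is not adjacent to a leaf. For every sequence of HER models satisfying (4) and*

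$$\Delta^{2d}\min\{np^d,\Phi\}\to\infty,\tag{5}$$

*we have $|Z_n|\to\infty$ in probability.*

If $p$ is bounded away from zero, (5) reduces to $np^d\Delta^{2d}\to\infty$. The same holds if $d$ is the maximum degree, since then $n^{n(J)}p^{m(J)}\ge(np^{d/2})^{n(J)}\ge np^d$ whenever $np^d\ge1$.

### 4.2 Sharpness

**Theorem 3.** *Suppose that any two even vertices of $H$ lie in a common triangle. Consider model (3) with sequences $p\le1/2$ and $0<\varepsilon\le1/2$ such that $\Phi\to\infty$. Put $\kappa=\varepsilon+np^d\varepsilon^{2d}$ if $d$ is the smallest even degree, and $\kappa=\varepsilon$ if all vertices are odd.*

*For every $\eta>0$ there is $\kappa_0>0$ such that, if $\kappa\le\kappa_0$ for all large $n$, the power of the $H$-test is eventually within $\eta$ of $\alpha$. Moreover, with probability tending to one, the labels define a HER model that satisfies (4), has mean connectivity $(1+o(1))p$, and has $\Delta\ge\varepsilon/20$.*

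Let $\beta_n(p,\varepsilon)$ be the minimal power over all HER models that satisfy (4), have mean connectivity in $[p/2,2p]$, and have $\Delta\ge\varepsilon$. We set $\beta_n=1$ if there is no such model.

**Corollary 2.** *Let $p\le1/2$ and $\Phi\to\infty$.*

*(a) Let $H$ have no leaves and let $p$ be fixed. Then $\beta_n(p,\varepsilon)\to1$ for every fixed $\varepsilon>0$ if and only if $H$ has an even vertex.*

*(b) Let $H=K_k$ with $k$ odd. Then $\beta_n(p,\varepsilon)\to1$ for every fixed $\varepsilon>0$ if and only if $np^{k-1}\to\infty$. For $\varepsilon=\varepsilon(n)\to0$,*

$$\beta_n\to1\ \text{ if }\ n(p\varepsilon^2)^{k-1}\to\infty,\qquad\limsup\beta_n\le\alpha\ \text{ if }\ n(p\varepsilon^2)^{k-1}\to0.$$

### 4.3 Discussion

The triangle test is uniformly consistent at every fixed distance for $p=\log n/\sqrt n$, but not for $p=1/\sqrt n$. These are two of the densities in the simulations of Brune et al. (2023). By (2), parametric bootstrap quantiles of $|Z_n|$ converge in probability to the normal ones in all our settings. The conclusions therefore also hold for the bootstrap version of the test.

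The restriction on leaves in Theorem 2 cannot simply be dropped.

**Example 3 [Two-stars].** Let $H=P_3$ be the two-star and $n=s^2$. Fix signs with $\sum_i\sigma_i=s$ and set $p_{ij}=\frac12+\varepsilon\sigma_i\sigma_j$. Since $\sum_{i\ne j}\sigma_i\sigma_j=0$, we have $p=\frac12$, and $\Delta$ is of order $\varepsilon$.

Expand $I_H(A-p)$ in the variables $A_{ij}-p_{ij}$. The constant term is $\varepsilon^2(n-2)\sum_{i\ne j}\sigma_i\sigma_j=0$. The linear coefficients are $O(\varepsilon\sqrt n)$, so the linear term has variance $O(\varepsilon^2n^3)$. Under the monotone coupling with $\mathcal G(n,\frac12)$, the quadratic term differs from its null version by $O(\varepsilon n^3)$ in mean square. Finally, $\hat S_n=I_H(A-p)-(n)_3(\hat p-p)^2$, and the last term is $O_P(n)$.

For small fixed $\varepsilon$ the power thus stays close to $\alpha$, although the test detects every graphon. The same holds for the degree variance $V_n$, since $nV_n=\hat S_n+n(n-1)\hat p(1-\hat p)$.

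## 5 Conclusion

Whether a centered subgraph count detects every graphon is decided by the parities of its degrees. For graphs without leaves, the same rule decides uniform consistency against dense HER models. The results concern two-sided tests, and we do not claim that these tests are optimal among all tests.

Two questions remain open. One is uniform consistency when every even vertex is adjacent to a leaf. The other is the exact detection boundary for general $H$.

## Appendix A: Proofs

Unless stated otherwise, constants $c,C>0$ may depend on $H$, $L$ and $W$, but not on $n$. An *embedding* is an injective map that sends edges to edges. An *isolated edge* is a component with two vertices.

### Auxiliary results

We use the following published results.

- **(CW)** (Carbery and Wright, 2001.) A nonzero polynomial $Q$ of degree at most $r$ in independent standard normal variables satisfies $\mathbb P(|Q|\le\tau\|Q\|_2)\le Cr\tau^{1/r}$ with an absolute constant $C$. The bound passes to $L^2$-limits of such polynomials.
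- **(MOO)** (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1 and Section 3.2.) Let $g$ be a multilinear polynomial of degree at most $m$ in independent standardized Bernoulli variables with parameters in $[\delta,1-\delta]$. Then $\|g\|_4\le C\|g\|_2$. Let $\mathrm{Inf}_i(g)=\|g-\mathbb E_ig\|_2^2$. If all $\mathrm{Inf}_i(g)\le\tau\operatorname{Var}g$, then replacing the variables by standard normals changes the distribution function of $g$ by at most $C\tau^{1/(8m)}$. Here $C=C(m,\delta)$.
- **(JN)** (Janson and Nowicki, 1991; Janson, 1997, Chapter 11.) In the graphon model, let $\mathcal F_S$ be generated by the $X_i$ and $Y_{ij}$ with $i,j\in S$. Call a symmetric $\mathcal F_S$-measurable kernel $g(S)$ *degenerate* if $\mathbb E[g(S)\mid\mathcal F_T]=0$ for all $T\subsetneq S$. For finitely many bounded degenerate kernels $g_l$ of orders $s_l$, the sums $G_{n,l}=\binom n{s_l}^{-1/2}\sum_{|S|=s_l}g_l(S)$ converge jointly in distribution to elements of a finite sum of Wiener chaoses.

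The first lemma holds for any bounded symmetric kernel $U$ with $\iint U=0$ on any probability space. Let $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$. For functions of $x_1,\dots,x_{k-1}$, let $E_i$ denote integration over $x_i$, and put $\Pi_T=\prod_{i\in T}(1-E_i)\prod_{i\notin T}E_i$. Centering $M_j$ in each variable gives

$$\tilde M_j(x_1,\dots,x_j)=\int\prod_{i=1}^j\bigl(U(x_i,y)-M_1(y)\bigr)\,dy.$$

Note that $\tilde M_1=M_1$.

**Lemma 1.** *(i) For even $j$, we have $\|\tilde M_j\|_1\ge(\|U\|_\square/2)^j$.*

*(ii) Let $K=\sum_{|S|=j}a_SM_j(x_S)$ with integers $a_S\ge0$ and $a_{S_0}\ge1$. Then $\Pi_{S_0}K=a_{S_0}\tilde M_j(x_{S_0})$ and $\|M_j\|_1\le C\|K\|_1$.*

*Proof.* (i) Write $\mathbf 1_S=h_S+s$ and $\mathbf 1_T=h_T+t$ with centered $h_S,h_T$. Then $\int_{S\times T}U=\langle Uh_S,\mathbf 1_T\rangle+s\langle1,Uh_T\rangle$. Hence one $h\in\{h_S,h_T\}$ has $\|Uh\|_1\ge\frac12|\int_{S\times T}U|$. As $|h|\le1$ and $j$ is even,

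$$\|\tilde M_j\|_1\ge\int\tilde M_j\prod_ih(x_i)=\int(Uh)^j\ge\|Uh\|_1^j.$$

(ii) For $T\subseteq S_0$, the symmetry of $M_j$ gives $\Pi_TK=(\sum_{S\supseteq T}a_S)\,\Pi_TM_j(x_{S_0})$. Taking $T=S_0$ proves the first claim. The second follows because $M_j(x_{S_0})=\sum_{T\subseteq S_0}\Pi_TM_j(x_{S_0})$ and each $\Pi_T$ is bounded on $L^1$. ∎

The next lemma is a qualitative form of the restriction argument of Diakonikolas et al. (2014) and Meka, Nguyen and Vu (2016). Call a polynomial as in (MOO) *$\ell$-robust* if its $L^2$-norm is at least $\ell$ after fixing any values for any set of at most $\ell$ variables.

**Lemma 2.** *Fix $m,\delta$ and $z>0$. Then $b_\ell=\sup\{\mathbb P(|f|\le z):f\text{ is }\ell\text{-robust}\}$ tends to zero as $\ell\to\infty$.*

*Proof.* Constants here depend only on $m$ and $\delta$. Let $\tau$ be small. We first note that

$$\|g\|_2\ge\tfrac12,\quad\max_i\mathrm{Inf}_i(g)\le\tau\quad\Longrightarrow\quad\mathbb P(|g|\le\tau)\le C\tau^{1/(16m)}.\tag{6}$$

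If $\operatorname{Var}g\le\sqrt\tau$, this follows from Chebyshev's inequality. Otherwise it follows from (MOO) and (CW).

Let $f$ be $\ell$-robust with $\ell\ge z/\tau$, and put $g=f/\|f\|_2$. The influences of $g$ sum to at most $m$, so at most $r=\lceil m/\tau^3\rceil$ of them exceed $\tau^3$. Reveal these variables, and let $g'$ be the resulting random polynomial in the others.

We have $\mathbb E\|g'\|_2^2=1$ and $\mathbb E\|g'\|_2^4\le\|g\|_4^4\le C$. By the Paley–Zygmund inequality, $\|g'\|_2\ge\frac12$ with probability at least some $c_0>0$. Summing over the unrevealed variables,

$$\sum_i\mathbb E\,\mathrm{Inf}_i(g')^2\le\sum_i\|g-\mathbb E_ig\|_4^4\le C\sum_i\mathrm{Inf}_i(g)^2\le C\tau^3.$$

So (6) applies to $g'$ with probability at least $c_0-C\tau\ge c_0/2$. In every case the restricted $f$ is $(\ell-r)$-robust. Hence

$$b_\ell\le C\tau^{1/(16m)}+(1-c_0/2)\,b_{\ell-r}.$$

The sequence $b_\ell$ is non-increasing. Letting $\ell\to\infty$ and then $\tau\to0$ shows that its limit is zero. ∎

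### Proof of Theorem 1

Put $B=A-p$.

**(a)** Since $M_1=0$, the $B_{ij}$ are uncorrelated and $\hat p-p=O_P(1/n)$. Expand $\mathbb EI_{H-R}(B)^2$ as a sum over pairs $(\phi,\phi')$. Suppose that $v$ is not incident to $R$ and that $\phi(v)$ is outside the image of $\phi'$. Integrating out the label and the edges of $\phi(v)$ then gives the factor $M_{\deg v}=0$.

In each nonzero term, the two images therefore share at least $k-2|R|$ vertices. Hence $\mathbb EI_{H-R}(B)^2=O(n^{k+2|R|})$, and (1) gives $\hat S_n=O_P(n^{k/2})$.

**(b) Step 1: Reduction to the second moment.** Let $H_R$ be the disjoint union of $H-R$ and $|R|$ *new edges*. Inserting $\hat p-p=(n)_2^{-1}\sum_{i\ne j}B_{ij}$ in (1) gives

$$\hat S_n=\sum_R(-1)^{|R|}(n)_2^{-|R|}\sum_\psi\prod_{uv\in E(H_R)}B_{\psi(u)\psi(v)},\tag{7}$$

where $\psi:V(H_R)\to[n]$ is injective on $V(H)$ and on each new edge.

Group the maps $\psi$ by their pattern of coincidences. This produces finitely many bounded kernels that do not depend on $n$. Symmetrize each kernel $g$ and split it into its degenerate parts $\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbb E[g\mid\mathcal F_T]$. After orthonormalizing within each order, we obtain

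$$\hat S_n=\sum_lc_{n,l}G_{n,l},$$

with finitely many orthonormal $G_{n,l}$ as in (JN), including the constant $1$.

The $G_{n,l}$ have bounded fourth moments, since a product of four kernels has mean zero if some vertex occurs in only one of them. Their limits are thus orthonormal too. Provided $\|\hat S_n\|_2>0$, every subsequence of $\hat S_n/\|\hat S_n\|_2$ therefore has a further subsequence converging to an element of norm one in a finite sum of chaoses. By (CW), this limit has no atom at zero. It remains to show

$$\|\hat S_n\|_2\ge c\,n^{(k+1)/2}.\tag{8}$$

**Step 2: A test variable.** Let $F$ be a graph on $[k-1]$. Call a bounded function $w(x_1,\dots,x_{k-1})$ *admissible* if $E_aw=0$ for each isolated vertex $a$ of $F$, and $E_aE_bw=0$ for each isolated edge $ab$. With $W_{ab}=W(X_a,X_b)$, put

$$\Theta=w(X_1,\dots,X_{k-1})\prod_{ab\in E(F)}\frac{A_{ab}-W_{ab}}{W_{ab}(1-W_{ab})}.$$

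Given the labels, each fraction has absolute mean $2$, so $\Theta$ is integrable. It is $\mathcal F_{[k-1]}$-measurable, and $\mathbb E[\Theta\mid\mathcal F_S]=0$ unless $S\supseteq[k-1]$. Thus $\mathbb E[g_l(S)\Theta]=0$ unless $S=[k-1]$, which gives

$$|\mathbb E[\hat S_n\Theta]|\le Cn^{-(k-1)/2}\|\hat S_n\|_2.$$

Only maps $\psi$ in (7) whose image contains $[k-1]$ contribute to $\mathbb E[\hat S_n\Theta]$. Among these, $O(n^{2|R|})$ are not injective, and they contribute $O(1)$. Sorting the injective ones by $\iota=\psi^{-1}|_{[k-1]}$ yields $\mathbb E[\hat S_n\Theta]=\gamma n+O(1)$, where

$$\gamma=\sum_R(-1)^{|R|}\sum_\iota\int w(x_{\iota(1)},\dots,x_{\iota(k-1)})\prod_{uv\in E(H_R)\setminus\iota(E(F))}U(x_u,x_v)\,dx\tag{9}$$

and $\iota$ runs over the embeddings of $F$ into $H_R$. So (8) follows once we find $F$ and an admissible $w$ with $\gamma\ne0$.

Call the $2|R|+1$ vertices outside the image of $\iota$ *free*. Nonzero terms of (9) obey two rules.

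1. Every new edge contains the image of an isolated vertex of $F$. Otherwise it has two free ends and gives $\iint U=0$, or it is the image of an isolated edge and gives zero by admissibility. A new edge with exactly one free end gives a factor $M_1$.
2. A free vertex $y\in V(H)$ that is not incident to $R$ has $M_{\deg y}\ne0$. This follows by integrating over $x_y$.

**Step 3: $M_j\ne0$ for some degree $j$ of $H$.** Take the smallest such $j$ and a vertex $v$ of degree $j$. Let $F=H-v$, labelled by $[k-1]$, and let $S_0$ be the neighbourhood of $v$.

We claim that only $R=\emptyset$ contributes. If $F$ has no isolated vertex, this is rule 1. Otherwise $H$ has a leaf and $j>1$, so $M_1=0$. By rule 1, all free vertices and all edges of $\iota(F)$ then lie in $H-R$. Some free vertex $y$ is not incident to $R$, and $\deg y\ge j$ by rule 2. Counting edges gives $m-j\le m-|R|-\deg y$, so $R=\emptyset$.

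For $R=\emptyset$, the same count shows that the free vertex $y$ has degree $j$ and that $\iota(F)=H-y$. Hence $\gamma=\int wK$ with $K$ as in Lemma 1(ii), and $K\ne0$.

If $H$ has minimum degree at least three, $w=K$ is admissible and $\gamma>0$. Otherwise we have $\tilde M_j\ne0$. This is clear if $j=1$ or $M_1=0$. In the remaining case $H$ has minimum degree two, and Lemma 1(i) gives $j=2$ and $\tilde M_2\ne0$. Since $S_0$ meets every component of $F$, the function $w=\tilde M_j(x_{S_0})$ is admissible. It gives $\gamma=a_{S_0}\|\tilde M_j\|_2^2>0$.

**Step 4: $M_1\ne0$, but $M_j=0$ for all degrees $j$ of $H$.** Now all degrees are odd and at least three. Choose an edge $uv$ minimizing $\deg u+\deg v$. Let $F_0=H-u-v$, labelled by $[k-2]$. It has no isolated vertex. Let $F$ be $F_0$ together with the isolated vertex $k-1$, and take $w=w_0(x_1,\dots,x_{k-2})M_1(x_{k-1})$ with $w_0$ admissible for $F_0$.

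Rule 1 gives $|R|\le1$. By rule 2, $R$ consists of one edge $yz$, and $y,z$ are the free vertices in $V(H)$. The choice of $uv$ forces $\iota(F_0)=H-y-z$. Therefore

$$\gamma=-2\|M_1\|_2^2\int w_0K_0,$$

where $K_0$ is a nonempty sum of products $M_{|S|}(x_S)M_{|S'|}(x_{S'})$ with $|S|$ and $|S'|$ even.

Let $f$ be in the essential range of the map $x\mapsto U(x,\cdot)\in L^1[0,1]$. For $\eta>0$, the set $\{x:\|U(x,\cdot)-f\|_1<\eta\}$ has positive measure. For arguments in this set,

$$\Bigl|M_j-\int f^j\Bigr|\le j\eta.\tag{10}$$

Choosing $f\ne0$ shows that $K_0>0$ on a set of positive measure. If $F_0$ has no isolated edge, take $w_0=K_0$.

If $F_0$ has an isolated edge, both its ends have degree three in $H$ and are adjacent to $u$ and $v$. By minimality $\deg u=\deg v=3$, so $H=K_4$ and $K_0$ is a positive multiple of $M_2^2$. Then $w_0=K_0-\int K_0$ works unless $|M_2|$ is a.e. equal to a constant $a$.

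In that case (10) gives $\int f^2=a$ throughout the essential range, so $\iint U^2=a$. The eigenvalues of $U$ then satisfy $\sum\lambda_i^2=a$ and $\sum\lambda_i^4=\iint M_2^2=a^2$. Hence $U(x,y)=\pm g(x)g(y)$ for some $g$. Now $\iint U=0$ gives $\int g=0$ and $M_1=0$, a contradiction. ∎

### Proof of Theorem 2

We use the notation of Lemma 1 on $[n]$ with the uniform measure, for the kernel $U(i,j)=p_{ij}/p-1$ with $U(i,i)=0$. Then $|U|\le L$, $\iint U=0$ and $\|U\|_\square=\Delta\le L$.

Call a vertex $v$ *removable* if it is not adjacent to a leaf, so that $F=H-v$ has no isolated vertex. Label $F$ by $[k-1]$ and define

$$K_F(x)=\sum_\iota\frac1n\sum_{y\in[n]}\ \prod_{ab\in E(H)\setminus\iota(E(F))}U(z_a,z_b).$$

Here $\iota$ runs over the embeddings of $F$ into $H$, $z_{\iota(i)}=x_i$, and $z$ equals $y$ at the remaining vertex of $H$. Let $\Pi_F=\prod(1-E_aE_b)$, where the product is over the isolated edges $ab$ of $F$.

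**Step 1: Choice of $F$.** Let $\theta$ be the maximum of $\|\Pi_FK_F\|_1$ over all $F=H-v$ with $v$ removable and $\deg v\le d$. We show that

$$\theta\ge c\Delta^d.\tag{11}$$

Let $\mathcal J$ be the set of degrees of these vertices. Consider one such $v$, with degree $j$ and neighbourhood $S_0$. In any embedding of $F$, the remaining vertex is removable and has degree at most $j$. Hence $K_F$ is a function $K$ as in Lemma 1(ii), plus a remainder of $L^1$-norm at most $C\sum_{i\in\mathcal J,\,i<j}\|M_i\|_1$. As $S_0$ meets every isolated edge, $\Pi_{S_0}\Pi_F=\Pi_{S_0}$. Therefore

$$\|\tilde M_j\|_1\le C\Bigl(\theta+\sum_{i\in\mathcal J,\,i<j}\|M_i\|_1\Bigr)\qquad(j\in\mathcal J).\tag{12}$$

There are three cases.

- If $H$ has a leaf, (12) gives $\|M_1\|_1\le C\theta$. Since $\|M_j-\tilde M_j\|_1\le C\|M_1\|_1$, induction gives $\|\tilde M_d\|_1\le C\theta$.
- If the minimum degree is two, (12) gives $\|\tilde M_2\|_1\le C\theta$.
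- If the minimum degree is at least three, each $\Pi_F$ is the identity. By Lemma 1(ii), (12) also holds with $M_j$ on the left. Induction again gives $\|\tilde M_d\|_1\le C\theta$.

In each case Lemma 1(i) and $\Delta\le L$ yield (11).

Passing to subsequences, we may assume that the maximizing $F=H-v$ does not depend on $n$. With $j=\deg v$, conditions (5) and (11) give

$$\theta^2np^j\to\infty,\qquad\theta^2\Phi\to\infty.\tag{13}$$

Put $w=\Pi_F\operatorname{sign}(\Pi_FK_F)$. Then $|w|\le C$, $\int wK_F=\theta$, and $E_aE_bw=0$ for each isolated edge $ab$.

**Step 2: Switches.** We condition in a way that fixes $\hat p$ and leaves Bernoulli variables with parameters bounded away from zero and one.

Let $e_1,\dots,e_q$ be the edges of $F$, where $q=m-j$, and let $N=\lfloor n/((k-1)(q+1))\rfloor$. Using an ordering of $[n]$ to be chosen in Step 4, form $k-1$ classes $\mathcal C_1,\dots,\mathcal C_{k-1}$ of $N$ *cells* each. The cells are disjoint tuples $c=(c^0,\dots,c^q)$ of vertices. Each leftover vertex forms a cell of its own.

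For $e_r=ab$, $c\in\mathcal C_a$ and $\tilde c\in\mathcal C_b$, the two vertex pairs $g=\{c^0,\tilde c^0\}$ and $g'=\{c^r,\tilde c^r\}$ form a *switch* $s$. No vertex pair lies in two switches. Let $\chi_s=\mathbf 1\{A_g+A_{g'}=1\}$. By (4), $2p/L^2\le\mathbb E\chi_s\le2Lp$.

Let $\mathcal F$ be generated by all sums $A_g+A_{g'}$ and all entries of $A$ outside the switches. Then $\hat p$ is $\mathcal F$-measurable. Given $\mathcal F$, the variables $\omega_s=A_g$ with $\chi_s=1$ are independent, with parameters in $[\delta,1-\delta]$ for $\delta=1/(2L^3)$. Moreover, $\hat S_n=f(\omega)$ is a polynomial of degree at most $m$.

Each $\mathbf c=(c_1,\dots,c_{k-1})\in\prod_a\mathcal C_a$ determines a set $\Sigma(\mathbf c)$ of $q$ switches. These sets are distinct because $F$ has no isolated vertex. Let $D_\Sigma$ be the iterated difference, value at $1$ minus value at $0$, in the variables $\omega_s$, $s\in\Sigma$. Define

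$$b(\mathbf c)=w(c_1^0,\dots,c_{k-1}^0)\prod_{s\in\Sigma(\mathbf c)}\frac{p\chi_s}{\mathbb E\chi_s},\qquad\Gamma=\sum_{\mathbf c:\,b(\mathbf c)\neq0}b(\mathbf c)\,D_{\Sigma(\mathbf c)}f.$$

Put $\mu=N^{k-1}np^m$, which is of order $n^kp^m$.

**Step 3: Fluctuations of $\Gamma$.** If $\chi_s=1$, the product $(A_g-\hat p)(A_{g'}-\hat p)$ does not depend on $\omega_s$. So the summand of $\hat S_n$ indexed by $\phi$ survives $D_{\Sigma(\mathbf c)}$ only if $\phi(H)$ contains exactly one pair of each switch in $\Sigma(\mathbf c)$. Thus $\Gamma$ is a sum over such $(\mathbf c,\phi)$ of terms

$$\hat t=\pm\,b(\mathbf c)\prod_e(A_e-\hat p).$$

The product runs over the other $j$ edges of $\phi(H)$, and each primed pair used contributes a minus sign. Every $\phi$ occurs in $O(1)$ terms.

Let $t$ be the same term with $p$ in place of $\hat p$. Call it *proper* if the vertices of $\phi(H)$ lie in $k$ different cells. Put

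$$\Gamma_0=\sum_{\text{proper}}t,\qquad\mathcal E=\sum_{\text{improper}}|t|+\sum_{\text{all}}|\hat t-t|,\qquad\Lambda=\max_s\sum_{\text{proper},\ s\in\Sigma(\mathbf c)}|t|.$$

The envelope $\bar t=\prod_s\chi_s\prod_e(A_e+p)$ has mean $O(p^m)$. We have $|t|\le C\bar t$, and $|\hat t-t|\le C|\hat p/p-1|\,\bar t$ on the event $\hat p\le2p$. There are $O(n^{k-1})$ improper terms. Also $\hat p/p-1=O_P(\Phi^{-1/2})$, because $\Phi\le n^2p$. Hence

$$\mathbb E[\mathcal E\mid\mathcal F]=O_P\bigl(\mu(n^{-1}+\Phi^{-1/2})\bigr).\tag{14}$$

Up to a bounded coefficient, a proper term is a product of $m$ bounded factors of absolute mean $O(p)$. Each factor depends only on the entries between one pair of cells, and these pairs form a copy of $H$ on the set of cells. Each such copy arises from $O(1)$ terms.

Terms whose copies share no edge are independent. There are $O(n^{2k-n(J)})$ pairs of terms $t,t'$ whose common edges form a graph isomorphic to $J$. For these, both $\mathbb E|tt'|$ and $\mathbb E|t|\,\mathbb E|t'|$ are $O(p^{2m-m(J)})$. Bounding the maximum in $\Lambda^2$ by a sum, we get

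$$\operatorname{Var}\Gamma_0+\mathbb E\Lambda^2=O(\mu^2/\Phi).\tag{15}$$

**Step 4: Mean of $\Gamma_0$.** In a proper term, $\phi(H)$ has exactly one vertex in each cell $c_a$ and one further vertex $y$. Suppose that it uses the primed pair for $e_r=ab$. The vertices $c_a^r,c_b^r$ lie in no other switch of $\Sigma(\mathbf c)$, so $e_r$ must be an isolated edge.

For a set $Q$ of isolated edges, put $x_a^Q=c_a^r$ if $a\in e_r\in Q$, and $x_a^Q=c_a^0$ otherwise. Summing over embeddings and over $y$ gives

$$\mathbb E\Gamma_0=np^m\sum_{\mathbf c}\sum_Q(-1)^{|Q|}\,w(x^\emptyset)K_F(x^Q)+O(\mu/n).$$

Now average over all orderings of $[n]$. For each $\mathbf c$, the vertices involved are independent and uniform, up to an error $O(1/n)$ in total variation. The term $Q=\emptyset$ thus averages to $\theta+O(1/n)$. If $ab\in Q$, then $K_F(x^Q)$ does not involve $c_a^0,c_b^0$, and $E_aE_bw=0$ makes the average $O(1/n)$. We can therefore fix an ordering with

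$$\mathbb E\Gamma_0\ge\mu(\theta-C/n).\tag{16}$$

**Step 5: Robustness.** Use (13)–(15) and $\mathbb E\sum_{\mathbf c}b(\mathbf c)^2=O(n^{k-1}p^q)$. They provide a sequence $\eta_n\to0$ with $\eta_n\theta^2np^j\to\infty$ such that, with probability tending to one,

$$\mathbb E\bigl[|\Gamma_0-\mathbb E\Gamma_0|+\Lambda+\mathcal E\bigm|\mathcal F\bigr]\le\eta_n\mu\theta,\qquad\sum_{\mathbf c}b(\mathbf c)^2\le n^{k-1}p^q/\eta_n.$$

Fix such an outcome of $\mathcal F$ and an integer $\ell$. Prescribe at most $\ell$ of the $\omega_s$, and let $\mathbb E'$ denote the resulting conditional expectation. The prescribed values have conditional probability at least $\delta^\ell$.

Let $\Gamma'$ be the part of $\Gamma$ from those $\mathbf c$ for which $\Sigma(\mathbf c)$ contains no prescribed switch. Then $|\Gamma'-\Gamma_0|\le\ell\Lambda+\mathcal E$. By (16), for large $n$,

$$\mathbb E'\Gamma'\ge\mu(\theta-C/n)-\ell\delta^{-\ell}\eta_n\mu\theta\ge\mu\theta/2.$$

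Up to factors bounded above and below, the numbers $\mathbb E'D_{\Sigma(\mathbf c)}f$ in $\mathbb E'\Gamma'$ are distinct Fourier coefficients of the restricted polynomial. The Cauchy–Schwarz inequality and Parseval's identity give $(\mathbb E'\Gamma')^2\le C\sum_{\mathbf c}b(\mathbf c)^2\,\mathbb E'f^2$. Consequently,

$$\frac{\mathbb E'f^2}{n^kp^m}\ge c\,\eta_n\theta^2np^j\to\infty,$$

uniformly in the outcome and the prescription.

For every $\ell$, the polynomial $f/\sqrt{n^kp^m}$ is thus $\ell$-robust with probability tending to one. Lemma 2 gives $|\hat S_n|/\sqrt{n^kp^m}\to\infty$ in probability. Since $\hat p/p\to1$ in probability, the theorem follows. ∎

### Proof of Theorem 3

Couple $A_{ij}=\mathbf 1\{Y_{ij}\le p_{ij}\}$ with $A^0_{ij}=\mathbf 1\{Y_{ij}\le p\}$, and put $B=A-p$ and $B^0=A^0-p$. Fix $R$, and let $J=H-R$ and $m'=m-|R|$. We claim that

$$\mathbb E\bigl(I_J(B)-I_J(B^0)\bigr)^2\le C\kappa\,n^{k+2|R|}p^{m'}.\tag{17}$$

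Expand the square over pairs $(\phi,\phi')$. Call $v\in V(H)$ *private* if $\phi(v)$ is outside the image of $\phi'$. There are $O(n^{k+t})$ pairs with $t$ private vertices. Let $a$ be the number of edges of $\phi(J)$ outside $\phi'(J)$. The same number of edges of $\phi'(J)$ lie outside $\phi(J)$.

If $a=0$, all private vertices are isolated in $J$, so $t\le2|R|$. Given the labels, $(B_{ij}-B^0_{ij})^2$ has mean at most $\varepsilon p$. Telescoping shows that the term is $O(\varepsilon p^{m'})$.

If $a\ge1$, all products involving $B^0$ have conditional mean zero given the labels. In the remaining product, each of the $2a$ unshared edges contributes the factor $p_{ij}-p$. The term is therefore $O(p^{m'}(\varepsilon^2p)^a)$. Now consider the private vertices not incident to $R$.

- If one of them is odd, averaging over its sign $\sigma$ gives zero.
- If two of them are even, they lie in a triangle. All its edges belong to $J$ and are unshared. One of these edges joins equal values of $\tau$, so the term is zero.

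Hence nonzero terms have $t\le2|R|+1$, and $t=2|R|+1$ requires an even vertex and $a\ge d$. Summing proves (17).

The variables $B_{ij}-B^0_{ij}$ are centered and uncorrelated, so the two edge densities differ by $O(\varepsilon p/n^2)$ in mean square. Put

$$\xi=\frac{n(\hat p-p)}{\sqrt p},\qquad T_R=\frac{I_{H-R}(B)}{\sqrt{n^{k+2|R|}p^{m-|R|}}}.$$

By (1), $\hat S_n/\sqrt{n^kp^m}=\sum_R(-\xi)^{|R|}T_R$ is a fixed polynomial in these variables. Their null versions have bounded second moments and differ from them by $O(\kappa)$ in mean square. Both edge densities are $p(1+o_P(1))$.

Thus, for any $\eta'>0$, a small enough $\kappa_0$ ensures that $Z_n$ is eventually within $\eta'$ of its null version with probability at least $1-\eta'$. The claim on the power now follows from (2).

Finally, the mean connectivity given the labels is $p(1+O_P(\varepsilon/n))$, which implies (4) with probability tending to one. Taking for $S$ and $T$ the blocks with labels $(1,1)$ and $(1,-1)$ gives $\Delta\ge(1/16-o_P(1))\varepsilon$. ∎

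### Proofs of Corollaries 1 and 2

If $H$ has an even degree $j$ and $W$ is not constant, then $M_j\ne0$ by Lemma 1(i), and Theorem 1(b) applies. If all degrees are odd, apply Theorem 3 with $p=\frac12$ and a small fixed $\varepsilon$. This proves Corollary 1.

The positive statements of Corollary 2 follow by applying Theorem 2 to models whose power is within $1/n$ of $\beta_n$. For the negative ones, apply Theorem 3 with $20\varepsilon$ in place of $\varepsilon$. The power in model (3) is an average over the labels. With probability tending to one, they define a model in the class defining $\beta_n$, so $\beta_n\le\alpha+\eta+o(1)$. In the first claim of (b), if $np^{k-1}\not\to\infty$, use a subsequence on which it is bounded and a small fixed $\varepsilon$. ∎
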